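# On the Minimax Cost of Output Feedback Learning Control for Noise-Free Discrete-Time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the total cost, learning included, of regulating an unknown noise-free linear system from its outputs. A controller is judged by the worst ratio of its cost to the optimal linear quadratic regulation (LQR) cost with known model and state. The weights are positive definite. The plants are stabilizable and observable, with $m$ inputs, $p$ outputs, order at most $n$ and observability index at most $\ell$, where $\ell\le n\le p\ell$. Their Riccati solutions satisfy $R+B^\top P^*B\le\Gamma R$ for a given $\Gamma>1$. We prove that the minimax ratio of deterministic controllers is exactly $\Gamma^{n+(m+1)\ell-1}$. With one or two inputs, the minimax expected ratio of randomized controllers is the same. With more inputs, randomization removes $m$ from the leading term of the exponent: for fixed $m\ge3$ and $\Gamma$, the ratio is $\Gamma^{n+3\ell+O(\sqrt n)}$. The controller behind this bound learns how the inputs act on the fastest modes and counteracts those modes before identification is complete.

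## 1. Introduction

Adaptive dynamic programming computes optimal regulators from data. For linear systems with unmeasured state, Lewis & Vamvoudakis (2011) and Rizvi & Lin (2019) replaced the state by past or filtered inputs and outputs. Xie et al. (2025) absorbed the observer error into this parameterization and obtained an output feedback that coincides with a state feedback. Their Problem 1 asks for the full-information cost $x^\top(0)P^*x(0)$ when both the model and the state are unknown. Their guarantees concern the gain obtained after data collection, and the cost of collecting the data is not counted. It is natural to ask how close a controller can come when every step is counted.

The duration of learning is well understood. Online experiment design was introduced by van Waarde (2022), and Camlibel et al. (2025) found the shortest input-output experiment that identifies a minimal system. Stabilizable plants with measured state were treated by Gramlich & Ebenbauer (2022) and Shakouri et al. (2025). These results give no lower bound on cost, because a controller may act usefully long before it knows the plant.

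Less is known about cost. Chen & Hazan (2021) proved a regret lower bound that is exponential in the state dimension when the state is measured. Hu et al. (2022) and Zhang et al. (2025) shortened learning to stabilize by concentrating on the unstable modes. Carruth et al. (2021, 2023) studied the ratio to the known-model cost for a scalar stochastic model. Exact minimax solutions with adversarial disturbances, under other criteria and with measured state, were obtained by Rantzer (2026) for a single-input class and by Ho (2026) for a scalar plant. To our knowledge, the minimax ratio for output feedback LQR has not been determined.

For the noise-free class of Section 2, we make three contributions.

1) The minimax ratio of deterministic controllers is exactly $\Gamma^{n+(m+1)\ell-1}$. In the worst case, nothing improves on probing weakly until identification is complete.

2) For $m\le2$, randomized controllers have exactly the same minimax ratio.

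3) For fixed $m\ge3$ and $\Gamma$, the randomized ratio is $\Gamma^{n+3\ell+O(\sqrt n)}$. For single-output plants, the exponent therefore drops from $(m+2)n-1$ to $4n+O(\sqrt n)$, and the coefficient $4$ is optimal.

Section 2 formulates the problem. Section 3 designs the controllers, and Section 4 proves the lower bounds. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

The Euclidean and induced norms are $|\cdot|$ and $\|\cdot\|$, and $s_+=\max(s,0)$. For a sequence $u$, let $\|u\|_2^2=\sum_k|u(k)|^2$ and $\hat u(w)=\sum_k u(k)w^k$. A power series is $O(w^t)$ if its first $t$ coefficients vanish. For a space $\mathcal L$ of polynomial vectors, $\mathcal L(z)=\{g(z):g\in\mathcal L\}$.

### 2.2. Plant and Preliminaries

Consider the plant and cost

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=x_0, \tag{1}$$

$$V=\sum_{k\ge0}\big(y^\top(k)Q_yy(k)+u^\top(k)Ru(k)\big), \tag{2}$$

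where $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $Q_y>0$ and $R>0$ are known. Fix integers $1\le\ell\le n\le p\ell$ and a number $\Gamma>1$.

**Assumption 1.** The order of (1) is at most $n$, the pair $(A,B)$ is stabilizable, and $\mathrm{col}(C,CA,\dots,CA^{\ell-1})$ has full column rank.

Let $P^*$ be the stabilizing solution of the algebraic Riccati equation for (1)–(2), and put

$$\Lambda=R+B^\top P^*B,\qquad K^*=\Lambda^{-1}B^\top P^*A,\qquad A_c=A-BK^*.$$

The least cost from a state $x$ is $V^*(x)=x^\top P^*x$, and it is attained only by $u=-K^*x$ (Lancaster & Rodman, 1995).

**Assumption 2.** $\Lambda\le\Gamma R$.

Assumption 2 does not depend on coordinates, and every plant satisfying Assumption 1 satisfies it for some $\Gamma$. Let $\mathcal S$ be the class of plants satisfying both assumptions. After changing input and output coordinates, we take $Q_y=I$ and $R=I$.

### 2.3. Problem Formulation

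A *deterministic controller* is a sequence of Borel maps $u(k)=\pi_k(y(0),\dots,y(k))$. A *randomized controller* also depends, jointly measurably, on a random seed $\omega$. Controllers may use $n,\ell,m,p,\Gamma$ and exact real arithmetic. The plant and $x_0$ are fixed before the seed is drawn.

**Problem 1.** Determine

$$\mathcal R_d=\inf_{\text{deterministic}}\ \sup_{\mathcal S,\ x_0\ne0}\frac{V}{V^*(x_0)},\qquad \mathcal R_r=\inf_{\text{randomized}}\ \sup_{\mathcal S,\ x_0\ne0}\frac{\mathbb E_\omega V}{V^*(x_0)}.$$

Throughout, we write

$$H=n+m\ell,\qquad T=n+(m+1)\ell-1,\qquad \gamma=\ln\Gamma.$$

## 3. Main Results

### 3.1. Deterministic Learning Controller Design

The cost of applying $u$ for $t$ steps from the state $x$, and acting optimally afterwards, is

$$J_t(x,u)=\sum_{k<t}\big(|y(k)|^2+|u(k)|^2\big)+V^*(x(t)).$$

Completion of squares gives

$$J_t(x,u)=V^*(x)+\sum_{k<t}\big|\Lambda^{1/2}(u(k)+K^*x(k))\big|^2. \tag{3}$$

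**Lemma 1.** For every plant in $\mathcal S$,

$$\sqrt{J_t(x,u)}\le\Gamma^{t/2}\sqrt{V^*(x)}+\sum_{k<t}\Gamma^{(t-k)/2}|u(k)|.$$

*Proof.* We have $Ax=A_cx+BK^*x$ and $B^\top P^*B\le(\Gamma-1)I$. Hence

$$V^*(Ax)\le\Big(\sqrt{V^*(A_cx)}+\sqrt{\Gamma-1}\,|K^*x|\Big)^2\le\Gamma\big(V^*(A_cx)+|K^*x|^2\big).$$

The last expression equals $\Gamma(V^*(x)-|Cx|^2)$. Induction gives $J_t(x,0)\le\Gamma^tV^*(x)$.

From the zero state, a single input $v$ at time $k$ therefore costs at most $|v|^2+\Gamma^{t-k-1}(\Gamma-1)|v|^2\le\Gamma^{t-k}|v|^2$. The claim follows because $\sqrt{J_t}$ is a seminorm in $(x,u)$. ∎

Since $|Cx|^2\le V^*(x)$, Lemma 1 implies

$$\|CA^jB\|^2\le\Gamma^{j+1}. \tag{4}$$

Both controllers below begin with $\ell$ zero inputs and record $\bar y=\max_{k<\ell}|y(k)|$. For $x_0\ne0$ we have $0<\bar y\le\Gamma^{\ell/2}\sqrt{V^*(x_0)}$. Thus, changing each input at times $\ell\le k<t$ by at most $\epsilon\bar y$ changes $\sqrt{J_t}$ by at most

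$$\epsilon\,t\,\Gamma^{t/2}\sqrt{V^*(x_0)}. \tag{5}$$

The next lemma is the online design of van Waarde (2022), with the invariant-subspace stopping rule of Gramlich & Ebenbauer (2022). We prove the version needed here.

**Lemma 2.** Consider an observable plant of order at most $n$ and observability index at most $\ell$. Let $\eta(k)$ collect the $\ell$ inputs and $\ell$ outputs preceding time $k$. Given $t_0\ge\ell$, $\alpha>0$ and nominal inputs from time $t_0$ on, one can causally choose inputs within $\alpha$ of the nominal ones so that, at time $t_0+H$, the data determine the response to every future input. If $\eta(t_0)\ne0$, this holds at time $t_0+H-1$.

*Proof.* By observability, $y(k)=M\eta(k)$ for an unknown matrix $M$. Hence $\eta(k+1)=\mathcal F\eta(k)+\mathcal Gu(k)$, where $\mathcal G$ is known and $\mathcal F\eta(k)$ is known at time $k$. Each $\eta(k)$ is a fixed linear function of $x(k-\ell)$ and $\ell$ inputs, so it lies in a fixed space of dimension at most $H$.

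Let $W_k=\mathrm{span}\{\eta(t_0),\dots,\eta(k)\}$. Suppose that $\mathcal F\eta(k)+\operatorname{im}\mathcal G\not\subset W_k$. Then the nominal input, or that input with $\alpha$ added to one coordinate, gives $\eta(k+1)\notin W_k$. Choose such an input. By counting dimensions, the inclusion must hold by the stated time.

Once it holds, $W_k$ contains $\operatorname{im}\mathcal G$ and is $\mathcal F$-invariant. All future values of $\eta$ then lie in $W_k$, on which the data determine $M$. ∎

The optimal input depends only on this response, so for a plant in $\mathcal S$ it is then known.

> **Algorithm 1.** Deterministic Learning Control
>
> **Initialization.** Choose $\epsilon>0$. Apply $u(k)=0$ for $k<\ell$.
>
> **Data collection.** Apply Lemma 2 with $t_0=\ell$, $\alpha=\epsilon\bar y$ and zero nominal inputs.
>
> **Control.** Apply the optimal input for all $k\ge T$.

**Theorem 1.** For every plant in $\mathcal S$ and every $x_0\neq0$, Algorithm 1 gives $V\le(1+\epsilon T)^2\Gamma^TV^*(x_0)$.

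*Proof.* Since $\eta(\ell)\ne0$, the response is known at time $\ell+H-1=T$. Thus $V=J_T(x_0,u)$, and Lemma 1 and (5) give the bound. ∎

### 3.2. Randomized Learning Controller Design

Algorithm 1 lets every mode grow during identification. We now show that only a few modes can grow quickly, and that they can be dealt with first.

Fix $\delta>0$, and call an eigenvalue $\lambda$ of $A$ *fast* if $|\lambda|\ge e^\delta$. Let $\kappa$ be the number of fast eigenvalues, counted with multiplicity. Let $\Pi$ be their spectral projector and $A_f$ the restriction of $A$ to $\operatorname{im}\Pi$. For a state $\xi$, let $\bar u$ be the sequence of least norm satisfying

$$\Pi\xi+\sum_{k\ge0}A_f^{-k-1}\Pi B\,\bar u(k)=0. \tag{6}$$

It depends on $B$ only through $\Pi B$. If $\kappa=0$, then $\bar u=0$.

**Lemma 3.** For every plant in $\mathcal S$, we have $\kappa\le m\gamma/(2\delta)$ and

$$J_t(\xi,\bar u)\le\Big(1+e^{4\delta t+m\gamma\coth(\delta/2)}\Big)V^*(\xi).$$

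*Proof.* From the zero state, the transfer matrix from $\Lambda^{1/2}(u+K^*x)$ to $u$ is

$$D(w)=\big(I-wK^*(I-wA_c)^{-1}B\big)\Lambda^{-1/2}.$$

By (3), its $\ell_2$ gain is at most one, so $\|D(w)\|\le1$ for $|w|\le1$. Its determinant is

$$d(w)=(\det\Lambda)^{-1/2}\,\frac{\det(I-wA)}{\det(I-wA_c)}.$$

Thus $|d|\le1$ and $\|D^{-1}\|\le1/|d|$ in the unit disc, and $|d(0)|\ge e^{-m\gamma/2}$. As in the Bode sensitivity integral, Jensen's formula gives $\kappa\delta\le m\gamma/2$. It also shows that the nonnegative function $\ln|d|^{-2}$ has mean at most $m\gamma$ on the circle $|w|=e^{-\delta}$.

The optimal input $u^*$ from $\xi$ satisfies (6). Put $\tilde u=\bar u-u^*$. Since $\bar u$ has least norm, it is orthogonal to $\tilde u$, so $\|\tilde u\|_2^2\le\|u^*\|_2^2\le V^*(\xi)$.

Let $\tilde x$ be the response to $\tilde u$ from the zero state, and put $f=\Lambda^{1/2}(\tilde u+K^*\tilde x)$. Then

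$$J_t(\xi,\bar u)=V^*(\xi)+\sum_{k<t}|f(k)|^2,\qquad D\hat f=\hat{\tilde u}.$$

By (6), $\Pi\tilde x(k)=-\sum_{j\ge k}A_f^{k-j-1}\Pi B\tilde u(j)$ is bounded. The other eigenvalues have modulus less than $e^\delta$. Hence $\hat f$ is analytic on a neighborhood of $|w|\le e^{-\delta}$.

Let $\mathsf P_w$ denote the Poisson average over the circle of radius $e^{-\delta}$. For $|w|=e^{-2\delta}$, its kernel is at most $\coth(\delta/2)$. Subharmonicity of $\ln|\hat f|$ and concavity of the logarithm give

$$\ln|\hat f(w)|^2\le\mathsf P_w\ln|\hat{\tilde u}|^2+\mathsf P_w\ln|d|^{-2}\le\ln\mathsf P_w|\hat{\tilde u}|^2+m\gamma\coth(\delta/2).$$

Exponentiating and averaging over $|w|=e^{-2\delta}$ yields

$$\sum_k|f(k)|^2e^{-4\delta k}\le e^{m\gamma\coth(\delta/2)}\|\tilde u\|_2^2,$$

which proves the claim. ∎

The next lemma learns $\Pi B$ for all input channels at once, by driving each channel at slightly detuned copies of the fast eigenvalues.

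**Lemma 4.** Suppose that Assumption 1 holds, that $A$, $C$ and the current state are known, and that $B$ lies in a known bounded set. For every $\alpha>0$, an experiment of $N=\ell+m\kappa$ steps with $|u(k)|\le\alpha$ determines $\Pi B$ to within $\alpha$.

*Proof.* Assume $\kappa>0$. Choose a deadbeat observer gain $L$, so that $A_L=A-LC$ satisfies $A_L^\ell=0$. Define the polynomial matrices

$$a=I-wC(I-wA_L)^{-1}L,\qquad b=[b_1,\dots,b_m]=C(I-wA_L)^{-1}B.$$

Then $\deg b<\ell$, $a^{-1}=I+wC(I-wA)^{-1}L$, and $a^{-1}b=C(I-wA)^{-1}B$.

Let $\chi(w)=\prod(1-\lambda w)$, with the product over the fast eigenvalues. The matrix $\chi a^{-1}$ has no pole at a root of $\chi$. If $\chi$ divides $b$, the same is true of $C(I-wA)^{-1}B$, and observability gives $\Pi B=0$. Hence $\Pi B$ is a known linear function of $b\bmod\chi$.

For small $\tau>0$, the polynomials $\chi_j(w)=\chi((1+j\tau)w)$, $j=1,\dots,m$, are pairwise coprime. Apply the first $N$ terms of $\hat u_j=\alpha'/\chi_j$, with $\alpha'>0$ small enough to meet the amplitude bound. Subtract the known free response and multiply by $a/(\alpha'w)$. This gives the first $N$ coefficients of $\sum_jb_j/\chi_j$.

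From index $\ell$ on, these are the coefficients of $\sum_j(b_j\bmod\chi_j)/\chi_j$. The latter sequence satisfies a known recurrence of order $m\kappa$ that can be run in both directions, so $m\kappa$ consecutive terms determine it. Partial fractions then give each $b_j\bmod\chi_j$. As $\tau\to0$, these converge to $b_j\bmod\chi$, uniformly for bounded $B$. ∎

Now set

$$\delta=\sqrt{\frac{m\gamma(4+m\gamma)}{8H}},\qquad \bar{\mathcal R}=2\,\Gamma^{n+3\ell+m-1}\exp\sqrt{8Hm\gamma(4+m\gamma)}. \tag{7}$$

> **Algorithm 2.** Randomized Learning Control
>
> **Initialization.** Choose $\epsilon>0$. Draw $F$ uniformly from $\{F\in\mathbb R^{m\times p}:\|F\|\le\epsilon\}$ and, independently, a uniform unit vector $v\in\mathbb R^m$. Add $Fy(k)$ to every input below, and replace $\Gamma$ by $(1+\epsilon)^2\Gamma$.
>
> **Step 1.** Apply $\ell$ zero inputs. Then apply Lemma 2 along the single direction $v$, with zero nominal inputs, until $t_1=n+2\ell-1$.
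>
> **Step 2.** Apply Lemma 4 until $t_2=t_1+N$. Estimate $\bar u$ for $\xi=A^Nx(t_1)$.
>
> **Step 3.** Apply Lemma 2 until $t_3=t_2+H$, with this estimate as the nominal input.
>
> **Step 4.** Apply the optimal input.

**Theorem 2.** For every $\epsilon'>0$, the parameters of Algorithm 2 can be chosen so that, for every plant in $\mathcal S$ and every $x_0\neq0$, we have $V\le(1+\epsilon')\bar{\mathcal R}\,V^*(x_0)$ with probability one.

*Proof.* The plant $(A+BFC,B,C)$ satisfies Assumption 1. Its stage cost and the original one agree within factors $(1+\epsilon)^{\pm2}$. It therefore satisfies Assumption 2 with $(1+\epsilon)^2\Gamma$, and the two cost ratios agree within $(1+\epsilon)^{\pm4}$.

For a controllable and observable triple, $A+BFC$ has distinct eigenvalues for almost every $F$ (Davison & Wang, 1973). Apply this to the reachable subspace. By the eigenvector test, $(A+BFC,Bv)$ and $(A+BFC,B)$ almost surely have the same reachable subspace. Since $\bar{\mathcal R}$ is continuous in $\Gamma$, we may take $F=0$ and assume this equality. On the exceptional null event, any undefined input is set to zero.

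*Step 1.* Use amplitude $\epsilon\bar y$. By Lemma 2 with one input, the sequences $CA^jx(t_1)$ and $CA^jBv$ are known at time $t_1$. Their joint minimal realization is the restriction of the plant to the smallest invariant subspace containing $x(t_1)$ and $Bv$. This subspace contains $\operatorname{im}B$. The restricted plant inherits the value function and belongs to $\mathcal S$, and we work with it from now on.

Thus $A$, $C$, $x(t_1)$ and $Bv$ are known. By (4), $B$ lies in the known compact convex set

$$\mathcal B=\{B':B'v=Bv,\ \|CA^jB'\|^2\le\Gamma^{j+1}\text{ for }j<\ell\}.$$

*Step 2.* By stabilizability and the equality of reachable subspaces, $(A_f,\Pi Bv)$ is controllable. The Gramian associated with (6) is therefore invertible throughout $\mathcal B$. Hence $\bar u(0),\dots,\bar u(H-1)$ are uniformly continuous functions of $\Pi B\in\Pi\mathcal B$. Apply Lemma 4 with a sufficiently small $\alpha\le\epsilon\bar y$, and project the estimate onto $\Pi\mathcal B$. This gives each of these inputs to within $\epsilon\bar y/2$.

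*Steps 3 and 4.* Use amplitude $\epsilon\bar y/2$. By Lemma 2, $V=J_{t_3}(x_0,u)$. All choices above can be made semialgebraically, so the controller is Borel.

Let $u^0$ consist of the inputs of Step 1, then $N$ zeros, then $\bar u$. Lemmas 1 and 3 give

$$J_{t_3}(x_0,u^0)\le2e^{4\delta H+m\gamma\coth(\delta/2)}(1+\epsilon t_2)^2\,\Gamma^{t_2}V^*(x_0).$$

Here $t_2\le n+3\ell-1+m^2\gamma/(2\delta)$ and $\coth(\delta/2)\le1+2/\delta$. By (7), the right side is at most $(1+\epsilon t_2)^2\bar{\mathcal R}V^*(x_0)$.

Finally, $|u(k)-u^0(k)|\le\epsilon\bar y$ for $k<t_3$, and $t_3$ is bounded uniformly over $\mathcal S$. The claim follows from (5) for small $\epsilon$. ∎

## 4. Optimality Analysis

### 4.1. A Family of Hard Plants

Let $\mathcal V_j$ be the space of real polynomial triples $\theta=(a,b,c)$, where $a,c$ are scalar, $b$ is a row of length $m$, and

$$\deg a\le\ell-j,\qquad\deg b<\ell-j,\qquad\deg c<n-j.$$

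Then $\dim\mathcal V_0=T+2$ and $\dim\mathcal V_0-\dim\mathcal V_1=m+2$. Put $\mathbf e=(0,0,1)$.

Each $\theta\in\mathcal V_0$ with $a(0)=1$ defines a plant and an initial state. Let $c_i$ be the coefficients of $c$. The first $\ell$ state variables are the coefficients of a polynomial $X_k$, where $X_0=\sum_{i<\ell}c_iw^i$ and

$$y_1(k)=X_k(0),\qquad X_{k+1}=\frac{X_k-y_1(k)a}{w}+bu(k)+c_{\ell+k}w^{\ell-1}. \tag{8}$$

The last term is produced by an autonomous shift register of length $n-\ell$, started with a unit entry in its first cell. The other outputs read its last cell and every $\ell$-th cell before that, and unused outputs are zero. This is possible because $n\le p\ell$.

The plant has order $n$ and observability index at most $\ell$. Only $y_1$ depends on $\theta$ and $u$, and

$$a\hat y_1=wb\hat u+c. \tag{9}$$

Fix $1<\rho<\sqrt\Gamma$. Let $\Theta$ be the open ball of small radius $\varepsilon$ in $\{a(0)=1\}$ centered at

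$$\theta_0=\big((1-\rho w)(1-w/2)^{\ell-1},\,0,\,1\big).$$

On a neighborhood of its closure, $a$ has degree $\ell$ and is coprime to $c$. It has a simple real root $z=z(\theta)$ near $1/\rho$, its other roots have modulus above $3/2$, and $|c(z)|\ge1/2$. Define

$$\beta(\theta)=b(z),\qquad\Sigma=\{\theta\in\Theta:\beta(\theta)=0\},\qquad U=\sum_{k<T}|u(k)|^2.$$

The map $\beta$ is an analytic submersion, and $\Sigma$ is the set of unstabilizable plants in $\Theta$.

**Lemma 5.** There is a constant $C_0$ such that, for all small $\varepsilon$, every $\theta\in\Theta\setminus\Sigma$ defines a plant in $\mathcal S$ with $V^*(x_0)\le C_0/|\beta|^2$. For every input,

$$\frac V{V^*(x_0)}\ge(1-C_0\varepsilon)\,\rho^{2T}\big(1-C_0|\beta|\sqrt U\big)_+^2. \tag{10}$$

*Proof.* Let $\lambda=1/z$. Let $\psi$ be the left eigenvector for $\lambda$ that acts on $X_k$ by evaluation at $z$. Then $\zeta=\psi x$ satisfies $\zeta(k+1)=\lambda\zeta(k)+\beta u(k)$. Running (8) with $u=0$ until the register is empty shows that $\zeta(0)=c(z)$.

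The least input energy that drives $\zeta$ to zero asymptotically is

$$E(x)=(\lambda^2-1)(\psi x)^2/|\beta|^2.$$

It is attained by $u=-(\lambda-1/\lambda)\beta^\top\zeta/|\beta|^2$, which gives $\zeta(k+1)=\zeta(k)/\lambda$. The other modes are uniformly stable, and $\|B\|=O(\varepsilon)$. Hence

$$E(x)\le V^*(x)\le(1+O(\varepsilon^2))E(x)+O(|x|^2).$$

Taking $x\in\operatorname{im}B$ gives $\Lambda\le(\lambda^2+O(\varepsilon^2))I\le\Gamma I$. Since $|\beta|=O(\varepsilon)$, we also have $V^*(x_0)\le(1+O(\varepsilon^2))E(x_0)$. Finally, $V\ge E(x(T))$ and $|\zeta(T)|\ge\lambda^T(|c(z)|-|\beta|\sqrt{TU})$, which give (10). ∎

Fix a deterministic controller, and let $u,y_1$ be the closed-loop signals of $\theta$. For $g=(g_a,g_b,g_c)$, put $\operatorname{res}(g)=g_a\hat y_1-wg_b\hat u-g_c$, and define

$$\mathcal L_t=\{g\in\mathcal V_0:\operatorname{res}(g)=O(w^t)\},\quad\mathcal N_t=\{g\in\mathcal L_t:g_a(0)=0\},\quad\mathcal E_t=\theta+\mathcal N_t.$$

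By (9), the *cell* $\mathcal E_t$ consists of all parameters that produce the same first $t$ outputs as $\theta$. We have $\mathcal L_t=\mathcal N_t\oplus\mathbb R\theta$ and $\dim\mathcal N_t\ge T+1-t$. The energy $U$ is constant on each cell $\mathcal E_T$.

The elements of $\mathcal L_t$ are Hermite–Padé approximants, whose module structure is classical (Beckermann & Labahn, 1994). We need only one elementary consequence. For real $z\ne0$, the factor $w-z$ is invertible as a power series, so

$$\{g\in\mathcal L_t\cap\mathcal V_j:g(z)=0\}=(w-z)(\mathcal L_t\cap\mathcal V_{j+1}). \tag{11}$$

In particular, the following number does not depend on $z\ne0$:

$$r_t=\dim\mathcal L_t(z)=\dim\mathcal L_t-\dim(\mathcal L_t\cap\mathcal V_1). \tag{12}$$

**Lemma 6.** Consider the cells of a point $\sigma=(a,b,c)\in\Sigma$, and let $z=z(\sigma)$.

(a) We have $r_t\ge2$ for $t\le T$.

(b) If $g\in\mathcal N_T$ and $g(z)\notin\mathbb R\mathbf e$, then $\beta(\sigma+\tau g)\ne0$ for all small $\tau\ne0$.

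*Proof.* (a) If $r_t=1$, then every $g\in\mathcal L_t$ satisfies $ag=g_a\sigma$. Since $a$ is coprime to $c$ and has degree $\ell$, the triple $g$ is a constant multiple of $\sigma$. This contradicts $\mathcal N_t\ne0$.

(b) By analyticity, it suffices to exclude $\beta(\sigma+\tau g)\equiv0$. If $g_a(z)=0$, the root stays at $z$, and $\beta(\sigma+\tau g)=\tau g_b(z)\ne0$.

Otherwise the root moves with $\tau$. If $\beta$ vanished identically, then $ag_b-g_ab$ would vanish at infinitely many points, and hence identically. It would follow that

$$g_ac-ag_c=a\operatorname{res}(g)-g_a\operatorname{res}(\sigma)=O(w^T).$$

The left side has degree at most $n+\ell-1<T$, so it would be zero. Its value at $z$ is $g_a(z)c(z)\ne0$, a contradiction. ∎

### 4.2. Deterministic Controllers

**Theorem 3.** $\mathcal R_d\ge\Gamma^T$.

*Proof.* Fix a controller and consider the cell $\mathcal E_T$ of $\theta_0$. Since $\theta_0(z)=\mathbf e$, Lemma 6(a) provides $g\in\mathcal N_T$ with $g(z)\notin\mathbb R\mathbf e$. By Lemmas 5 and 6(b), the plants $\theta_0+\tau g$ belong to $\mathcal S$ for small $\tau\ne0$. They all have the same $U$, while $\beta\to0$ as $\tau\to0$.

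By (10), the worst ratio is at least $(1-C_0\varepsilon)\rho^{2T}$. Let $\varepsilon\to0$ and then $\rho\to\sqrt\Gamma$. ∎

### 4.3. Randomized Controllers

The plant in Theorem 3 depends on the inputs, so that proof does not apply to randomized controllers. We show instead that, for $m\le2$, most plants near $\Sigma$ are still confused at time $T-1$ with plants far from $\Sigma$.

Fix a deterministic controller. On a cell $\mathcal E_t$, the next output $y_1(t)$ is an affine function $h$ of the parameter. Its level sets are the *children* of the cell. By induction and Fubini's theorem, a uniform $\theta\in\Theta$ is uniform on $\mathcal E_t\cap\Theta$ given the first $t$ outputs.

Let $q(\theta)$ be the mean of $|\beta|^2$ over $\mathcal E_T\cap\Theta$. Let $\Theta'$ be the closed ball of radius $\varepsilon/2$ about $\theta_0$, and let $\mu_s$ be the uniform distribution on $\{\theta\in\Theta':|\beta|<s\}$. This set has volume of order $s^m$ as $s\to0$.

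**Lemma 7.** If $m\le2$, then $\displaystyle\lim_{\nu\to0}\limsup_{s\to0}\mu_s\{q<\nu\}=0$.

*Proof.* Call a cell *good* if $r_t=m+2$ or $\mathcal L_t\cap\mathcal V_1\subset\mathcal N_t$. The cell $\mathcal E_0$ is good.

All children of a good cell are good, with at most one exception. Indeed, the second alternative is inherited. If it fails, then $\mathcal E_t$ contains a point of $\mathcal V_1$. In each child not containing that point, both dimensions on the right of (12) drop by one, so $r_{t+1}=m+2$.

Call $\sigma\in\mathcal E_t\cap\Sigma$ *regular* if $d\beta_\sigma(\mathcal N_t)=\mathbb R^m$. For a Borel set $O\subset\mathcal E_t\cap\Theta$, define the finitely subadditive quantity

$$\Phi(O)=\lim_{\nu\to0}\limsup_{s\to0}\ s^{-m}\operatorname{vol}_{\mathcal E_t}\{\theta\in O:|\beta|<s,\ q<\nu\}.$$

We prove the following claim by backward induction on $t\le T$.

*Claim. If $\mathcal E_t$ is good, $O\subset\mathcal E_t\cap\Theta$ is compact, and all points of $O\cap\Sigma$ are regular, then $\Phi(O)=0$.*

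The lemma is the case $t=0$, $O=\Theta'$. By compactness, it suffices to show that each regular point $\sigma=(a,b,c)$ has a neighborhood in $\mathcal E_t$ with $\Phi=0$.

For $t=T$, regularity makes $q$ a positive constant on the cell, and the claim follows. Let $t<T$. If $h$ is constant, the cell is its own child and the induction hypothesis applies. Otherwise, all children have the same direction space $\mathcal N_{t+1}$, which is a hyperplane in $\mathcal N_t$. Let $S$ be a small closed coordinate ball about $\sigma$ in the analytic manifold $\mathcal E_t\cap\Sigma$.

*Case 1: $h$ is not constant on $S$.* Use local coordinates $S\times\{|\beta|\le s_0\}$ on $\mathcal E_t$. By analyticity, the critical set of $h|_S$ is compact and null. Remove from $S$ an open set of arbitrarily small measure containing it. The removed part contributes arbitrarily little to $\Phi$.

After decreasing $s_0$, the map $(h,\beta)$ is a submersion on the remaining compact set $O'$. Each slice $O'\cap\{h=y\}$ therefore meets $\Sigma$ only at regular points of the corresponding child. By induction, $\Phi=0$ on all slices but at most one.

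Cover $O'$ by finitely many charts in which $h$ and $\beta$ are coordinates. This shows that the slice volumes of $\{|\beta|<s\}$ are $O(s^m)$, uniformly in $y$. Fubini's theorem, the reverse Fatou lemma and bounded convergence give $\Phi(O')=0$.

*Case 2: $h$ is constant on $S$.* Let $\mathcal L_{t+1}$ belong to the child containing $S$, and put $z=z(\sigma)$. At $\sigma$,

$$dz(g)=-\frac{g_a(z)}{a'(z)},\qquad d\beta(g)=g_b(z)-\frac{g_a(z)}{a'(z)}\,b'(z). \tag{13}$$

The tangent space of $S$ has codimension $m$ in $\mathcal N_t$ and lies in $\mathcal N_{t+1}$. Hence $d\beta(\mathcal N_{t+1})\ne\mathbb R^m$. The expression for $d\beta$ depends only on $g(z)$ and vanishes for $g=\sigma$. It follows that $\mathcal L_{t+1}(z)\ne\mathcal L_t(z)$, that is,

$$r_{t+1}<r_t. \tag{14}$$

We next exclude $r_t=m+2$. In that case, some $g\in\mathcal N_t$ has $g_a(z)=a'(z)$ and $g_b(z)=b'(z)$. By (13), $g$ is tangent to $S$ and $dz(g)=-1$. Thus the root takes infinitely many values on $S$.

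For $\theta\in S$, with root $z_\theta$ and third component $c_\theta$, write

$$\theta-c_\theta(z_\theta)\mathbf e=(1-w/z_\theta)\,\theta^-,\qquad\theta^-\in\mathcal V_1.$$

Then $\operatorname{res}(\theta^-)=c_\theta(z_\theta)/(1-w/z_\theta)+O(w^{t+1})$. By the Vandermonde determinant, $\operatorname{res}$ maps $\mathcal V_1$ onto the power series modulo $w^{t+1}$. Then (12) gives $r_{t+1}=m+2$, contradicting (14).

With Lemma 6(a), we obtain $2\le r_{t+1}<r_t\le m+1$. Since $m\le2$, this forces $r_{t+1}=2$. Goodness of $\mathcal E_t$ now gives $\mathcal L_{t+1}\cap\mathcal V_1\subset\mathcal N_{t+1}$.

We use these two facts to find a direction that no later input can reveal in time. Put $\mathcal N^{(j)}=\mathcal N_{t+1}\cap\mathcal V_j$. By (11),

$$\dim\mathcal N^{(j)}-\dim\mathcal N^{(j+1)}=\dim\mathcal N^{(j)}(z),\qquad j\ge0.$$

For $j=0$ this number is $r_{t+1}-1=1$, so it is at most one for every $j$. The largest $J$ with $\mathcal N^{(J)}\ne0$ therefore satisfies

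$$J\ge\dim\mathcal N_{t+1}-1\ge T-t-1.$$

Choose a nonzero $g\in\mathcal N^{(J)}$. Maximality of $J$ gives $g(z)\ne0$. Since $\mathcal L_{t+1}(z)=\mathbb Rg(z)+\mathbb R\mathbf e$ has dimension two, $g(z)\notin\mathbb R\mathbf e$.

Put $g^*=w^Jg\in\mathcal V_0$. Along the trajectory of every $\theta\in\mathcal E_t$, we have $\operatorname{res}(g)=O(w^{t+1})$, and hence $\operatorname{res}(g^*)=O(w^T)$. Thus $g^*$ belongs to $\mathcal N_T$ for every $\theta\in\mathcal E_t$.

By Lemma 6(b), we can fix $\tau$ with $\sigma+\tau g^*\in\Theta\setminus\Sigma$. For all $\theta\in\mathcal E_t$ near $\sigma$, the convex set $\mathcal E_T\cap\Theta$ contains $\theta+\tau g^*$, where $|\beta|\ge\beta_0$ for a fixed $\beta_0>0$. Contract this set toward that point by a small fixed factor. Since $\beta$ is Lipschitz, $|\beta|\ge\beta_0/2$ on the image, which holds a fixed fraction of the volume. Hence $q$ is bounded away from zero near $\sigma$, and $\Phi=0$ there. ∎

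**Theorem 4.** $\mathcal R_r\ge\Gamma^{n+(\min(m,2)+1)\ell-1}$.

*Proof.* Let $m\le2$, and consider a randomized controller with finite worst expected ratio. By Lemma 5, $|\beta|^2\,\mathbb E_\omega U$ is bounded on $\Theta\setminus\Sigma$. Since $U$ is constant on the cells $\mathcal E_T$, almost every seed satisfies

$$\int_\Theta Uq\,d\theta=\int_\Theta U|\beta|^2\,d\theta<\infty.$$

For such a seed and any $\nu>0$, the function $U\mathbf 1_{q\ge\nu}$ is integrable. Therefore, as $s\to0$,

$$\int U|\beta|^2\mathbf 1_{q\ge\nu}\,d\mu_s\le O(s^{2-m})\int_{\{|\beta|<s\}}U\mathbf 1_{q\ge\nu}\,d\theta\longrightarrow0.$$

Together with Lemma 7, this shows that $|\beta|\sqrt U\to0$ in $\mu_s$-probability.

The distribution $\mu_s$ does not depend on the seed. Average (10) over $\mu_s$ and $\omega$, and apply bounded convergence. The worst expected ratio is then at least $(1-C_0\varepsilon)\rho^{2T}$. Let $\varepsilon\to0$ and $\rho\to\sqrt\Gamma$.

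For $m>2$, use plants whose last $m-2$ columns of $B$ vanish. Discarding those inputs gives a two-input controller with no greater cost. ∎

We can now collect the answer to Problem 1.

**Theorem 5.** Let $1\le\ell\le n\le p\ell$, $\Gamma>1$, $Q_y>0$ and $R>0$. Over the noise-free plants satisfying Assumptions 1 and 2, the following hold.

(i) $\mathcal R_d=\Gamma^{n+(m+1)\ell-1}$ for every $m\ge1$.

(ii) $\mathcal R_r=\mathcal R_d$ for $m\le2$.

(iii) $\Gamma^{n+3\ell-1}\le\mathcal R_r\le\min(\mathcal R_d,\bar{\mathcal R})$ for $m\ge3$, with $\bar{\mathcal R}$ given by (7). In particular, $\log_\Gamma\mathcal R_r=n+3\ell+O(\sqrt n)$ for fixed $m$ and $\Gamma$.

*Proof.* Combine Theorems 1–4 with $\mathcal R_r\le\mathcal R_d$ and $H\le(m+1)n$. ∎

**Remark 1.** With a known model, $\ell-1$ idle steps reveal the state, so Lemma 1 gives a ratio of at most $\Gamma^{\ell-1}$. With an unknown model and $\ell=1$, which covers a measured state, $\mathcal R_d=\Gamma^{n+m}$. The product $m\ell$ in the deterministic exponent arises only when both are unknown.

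**Remark 2.** The lower bounds use plants close to losing stabilizability. Assumption 2 allows these plants because it does not bound $P^*$ itself, and smaller classes may have smaller ratios. The upper bounds rely on very small probes and exact measurements, and no robustness to noise is claimed.

## 5. Examples

### 5.1. An Uncontrollable Second-Order Plant

The first example of Xie et al. (2025) has

$$A=\begin{bmatrix}1&0.5\\0&0.6\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix},$$

with unit weights. Here $n=\ell=2$, $m=1$ and $\Lambda=(3+\sqrt5)/2$. Algorithm 1 applies the optimal input from $k=5$, whereas the experiment reported there collects data until $k=29$. Over the class with $\Gamma=\Lambda$, the minimax ratio is $\Gamma^5\approx123$, with or without randomization.

### 5.2. Single-Output Plants of High Order

Take $p=1$, $n=\ell=1000$, $m=10$ and $\Gamma=2$. Theorem 5 gives $\mathcal R_d=2^{11999}$ and $2^{3999}\le\mathcal R_r\le2^{7736}$. In general, the bound (7) improves on $\mathcal R_d$ only when $\ell$ is large compared with $\sqrt n$.

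## 6. Conclusion

When learning is charged to the cost, the full-information LQR cost cannot be attained uniformly over the noise-free class considered here. We determined the minimax ratio exactly for deterministic controllers, and for randomized controllers with at most two inputs. For a fixed larger number of inputs, we determined the randomized exponent up to $O(\sqrt n)$, and its leading term is that of two inputs. The exact randomized value for $m\ge3$ remains open, as does its order when $m$ is comparable to $n$.

## References

Beckermann, B., & Labahn, G. (1994). A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM Journal on Matrix Analysis and Applications*, 15, 804–823.

Camlibel, M. K., van Waarde, H. J., & Rapisarda, P. (2025). The shortest experiment for linear system identification. *Systems & Control Letters*, 197, 106045.

Carruth, J., Eggl, M. F., Fefferman, C., & Rowley, C. W. (2023). Controlling unknown linear dynamics with almost optimal regret. arXiv:2309.10142.

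Carruth, J., Eggl, M. F., Fefferman, C., Rowley, C. W., & Weber, M. (2021). Controlling unknown linear dynamics with bounded multiplicative regret. arXiv:2109.06350.

Chen, X., & Hazan, E. (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*, 1114–1143.

Davison, E. J., & Wang, S. H. (1973). Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback. *IEEE Transactions on Automatic Control*, 18, 24–32.

Gramlich, D., & Ebenbauer, C. (2022). Fast identification and stabilization of unknown linear systems. arXiv:2208.10392.

Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

Hu, Y., Wierman, A., & Qu, G. (2022). On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.

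Lancaster, P., & Rodman, L. (1995). *Algebraic Riccati Equations*. Clarendon Press.

Lewis, F. L., & Vamvoudakis, K. G. (2011). Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 41, 14–25.

Rantzer, A. (2026). Minimax optimal dual control: The single input case. arXiv:2604.18550.

Rizvi, S. A. A., & Lin, Z. (2019). Output feedback Q-learning control for the discrete-time linear quadratic regulator problem. *IEEE Transactions on Neural Networks and Learning Systems*, 30, 1523–1536.

Shakouri, A., van Waarde, H. J., & Camlibel, M. K. (2025). Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876.

van Waarde, H. J. (2022). Beyond persistent excitation: Online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6, 319–324.

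Xie, K., Guay, M., Wang, S., Deng, F., & Lu, M. (2025). Optimal output feedback learning control for discrete-time linear quadratic regulation. arXiv:2503.06226.

Zhang, Z., Nakahira, Y., & Qu, G. (2025). Stabilizing linear systems under partial observability: Sample complexity and fundamental limits. arXiv:2503.16756.
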